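\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\sell}{\mathrm{s}}
\newcommand{\buy}{\mathrm{b}}

\title[Execution with a price-driven clock]{Periodic execution when the trading
clock is driven by the impacted price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An agent sells an asset whose unaffected price is a geometric Brownian motion, under
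permanent multiplicative impact and per-share costs, and maximises her expected
discounted gains over an infinite horizon. She trades only when a random clock rings.
The intensity of the clock is a function of the impacted price, so her trades alter
the frequency of her future opportunities. We prove that purchases never raise the
value, whichever locally bounded intensity is used. If a continuous positive intensity
is multiplied by a bounded function of time, this remains true for all such functions
and all market parameters exactly when the intensity is non-increasing in the price.
Without the time factor, a non-increasing intensity yields an optimal barrier that is
non-increasing in the inventory. For every choice of market parameters the barrier form
fails for some non-decreasing intensity, and a suitable bounded intensity makes holding
strictly optimal at a price above any prescribed level.
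\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the sale of a large position in a market where opportunities to
trade arrive at random. Guo and Zervos \cite{GZ} solved the execution problem with
permanent multiplicative impact when trading is possible at all times.
Hern\'andez-Hern\'andez, Moreno-Franco and P\'erez \cite{HMP} restricted the agent to
\emph{periodic strategies}, which act at the arrival times of an independent Poisson
process, and reached two conclusions. The model is \emph{regular}: a seller gains
nothing from intermediate purchases, so there is no transaction-triggered price
manipulation in the sense of \cite{ASS,GS}. Moreover, the value is given by a constant
barrier, down to which the agent sells at each arrival.

The random clock is motivated in \cite{HMP} as a measure of market activity, yet it
does not react to the market. Suppose that it does, and rings at rate $\gamma(X_t)$,
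where $X_t$ is the quoted price. An increasing $\gamma$ describes an asset that attracts
counterparties when it is expensive, and a decreasing $\gamma$ describes one whose
trading is stirred by a fall. Since the agent moves the price, she now moves the clock
too. \emph{Can she profit by buying in order to speed up her own clock? And does she
still sell down to a barrier?}

The proof of regularity in \cite{HMP} replaces a given strategy by one that only sells
and uses the same dates. The new strategy keeps the price lower. When $\gamma$ is
increasing those dates may therefore disappear, and the argument breaks down. The
incentive to manipulate is also real: at a low price, buying into an active range of
prices can be strictly better than waiting (Remark \ref{r:pump}).

Our main result is that the model is nevertheless regular for \emph{every} locally
bounded Borel intensity, even if purchases carry no transaction cost (Theorem
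\ref{t:regular}). Time homogeneity is essential. When a continuous positive $\gamma$ is
multiplied by a deterministic activity profile, regularity holds for all profiles and
market parameters if and only if $\gamma$ is non-increasing (Theorem
\ref{t:calendar}). Thus neither a clock driven by the price nor a clock driven by the
calendar can be manipulated, but their product can.

The barrier is more fragile. In the time-homogeneous model it survives when $\gamma$ is
non-increasing, as a non-increasing function of the inventory (Theorem
\ref{t:barrier}). It fails already for a clock that is switched on above one price
level, and for any given level there is a bounded clock under which the agent refuses
to sell at some price above that level, although with the same inventory she sells at a
lower price (Theorem \ref{t:fail}). So the regularity theorem cannot be proved by
computing the value of a barrier strategy. We use instead a maximum principle that
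needs no information on the waiting region.

Poisson constraints in optimal stopping go back to Dupuis and Wang \cite{DW}; see Lange
and Ralph \cite{LR} for a general theory at constant rate. The closest work on
state-dependent rates is that of Hobson \cite{H}, who studies monotonicity and convexity
of the stopping value, and Dekker, Laeven, Schoenmakers and Vellekoop \cite{DLSV} give
numerical methods for general arrivals. In those problems the agent acts once, so her
action has no effect on later arrivals. Hobson and Zeng \cite{HZ} let her choose the
rate directly, at a cost. Repeated control at exogenous random times is treated by
Bayraktar and Ludkovski \cite{BL} and Noba and Yamazaki \cite{NY}. In the execution model
of Bank, Cartea and K\"orber \cite{BCK}, order flow responds to a liquidity variable
that the trader affects. Conditions against manipulation are known when the impact
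parameters vary in time \cite{FSU,PLE} and when multiplicative impact is transient
\cite{BBF}. We know of no earlier result on manipulation through the dependence of
trading dates on the impacted price.

Section \ref{s:model} sets up the model and states the two results on regularity. In
Section \ref{s:hjb} we solve the Hamilton--Jacobi--Bellman (HJB) equation for sales,
show that its solution also governs the problem with purchases, and study the form of
the optimal strategy. The more technical arguments are collected in the Appendix.

\section{Market impact model with a price-driven clock}\label{s:model}

We work with a filtration satisfying the usual conditions, a Brownian motion $W$, and an
independent Poisson random measure $N$ on $(0,\infty)^2$ with Lebesgue intensity, both
relative to that filtration. The unaffected price solves
\[
\mathrm{d}X^0_t=\mu X^0_t\diff t+\sigma X^0_t\diff W_t,\qquad X^0_0=x>0 .
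\]
The \emph{market parameters} are $\mu\in\R$, $\sigma>0$, a discount rate
$\delta>\mu\vee0$, an impact coefficient $\lambda>0$, and costs $C_\sell>0$ and
$C_\buy\ge0$ per share sold and bought. We put $\eta:=\delta-\mu$. A \emph{clock} is a
Borel function $\gamma:(0,\infty)\to[0,\infty)$ that is bounded on compact sets.

A strategy is described by its inventory $Y\ge0$, an adapted right-continuous step
process with $Y_0=y$ and finitely many jumps in bounded intervals. Write
$Y=y-\xi^\sell+\xi^\buy$, where $\xi^\sell$ and $\xi^\buy$ add up the downward and upward
jumps. The impacted price and the number of rings up to time $t$ are
\[
X_t=X^0_te^{\lambda(Y_t-y)},\qquad
N^\gamma_t=\int_{(0,t]\times(0,\infty)}1_{\{r\le\gamma(X_{s-})\}}\,N(\mathrm{d}s,\mathrm{d}r).
\]
The strategy belongs to $\cA(y)$ if it jumps only when $N^\gamma$ does and
$\E[e^{4\lambda\xi^\buy_t}]<\infty$ for all $t$. It belongs to $\cA^\sell(y)$ if in
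addition $\xi^\buy\equiv0$. Its discounted gains are
\[
\Pi_t:=\sum_{s\le t}e^{-\delta s}\Big(\frac{X_{s-}-X_s}{\lambda}
-C_\sell\Delta\xi^\sell_s-C_\buy\Delta\xi^\buy_s\Big).
\]
The variable $\sup_{s\le t}(X_s+|\Pi_s|)$ is at most a constant times
$(1+\sup_{s\le t}X^0_s)e^{2\lambda\xi^\buy_t}$, so
\begin{equation}\label{e:int}
\E\Big[\sup_{s\le t}\big(X_s+|\Pi_s|\big)\Big]<\infty .
\end{equation}
We set $J_{x,y}(Y):=\limsup_{t\to\infty}\E[\Pi_t]$ and
\[
u_0(x,y):=\sup_{Y\in\cA(y)}J_{x,y}(Y),\qquad u(x,y):=\sup_{Y\in\cA^\sell(y)}J_{x,y}(Y).
\]
For constant $\gamma$ this is the model of \cite{HMP}, except that we do not require
$Y_t\to0$; see Remark \ref{r:terminal}.

\subsection{Regularity of the model}

The following theorem is proved in Subsection \ref{s:equiv}.

\begin{theorem}\label{t:regular}
For every clock and all market parameters, $u_0=u$, and the value is attained in
$\cA^\sell(y)$. Moreover, every $Y\in\cA(y)$ satisfies
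\begin{equation}\label{e:main}
J_{x,y}(Y)\le u(x,y)-C_\buy\,\E\int_0^\infty e^{-\delta t}\diff\xi^\buy_t ,
\end{equation}
the last term being zero if $C_\buy=0$. In particular, if $C_\buy>0$, no optimal
strategy ever buys.
\end{theorem}

\begin{remark}\label{r:terminal}
If $\inf\gamma>0$, the constraint $Y_t\to0$ changes neither value. Indeed, following an
optimal selling strategy up to time $t$ and selling the remainder at the next ring earns
at least $\E[\Pi_t]-C_\sell ye^{-\delta t}$.
\end{remark}

Call \emph{profile} a bounded deterministic Borel function
$\Theta:[0,\infty)\to[0,\infty)$. In the next theorem, and only there,
$\gamma(X_{s-})$ is replaced by $\Theta(s)\gamma(X_{s-})$ in the definition of
$N^\gamma$.

\begin{theorem}\label{t:calendar}
Let $\gamma$ be continuous and strictly positive. Then $u_0=u$ for every profile and all
market parameters if and only if $\gamma$ is non-increasing. The equivalence also holds
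when $\lambda$ and the ratio $C_\buy/C_\sell$ are prescribed.
\end{theorem}

Necessity is proved in the Appendix. Sufficiency combines the argument of
\cite[Proposition 2.1]{HMP} with the coupling by thinning used in \cite{H}.

\begin{proof}[Proof of sufficiency]
Integration by parts in $e^{-\delta t}X_t$, together with \eqref{e:int}, gives
\[
\E[\Pi_t]=\frac x\lambda-\E\Big[\frac{e^{-\delta t}X_t}{\lambda}
+\frac\eta\lambda\int_0^te^{-\delta s}X_s\diff s
+\int_0^te^{-\delta s}\big(C_\sell\diff\xi^\sell_s+C_\buy\diff\xi^\buy_s\big)\Big].
\]
Given $Y\in\cA(y)$, let $\bar Y_t:=\min_{s\le t}Y_s$. Its price satisfies $\bar X\le X$.
As $\gamma$ is non-increasing, every ring under $Y$ is a ring under $\bar Y$, and so
$\bar Y\in\cA^\sell(y)$. Each sale of $\bar Y$ is at most the simultaneous sale of $Y$.
The displayed identity now shows that $J_{x,y}(\bar Y)\ge J_{x,y}(Y)$.
\end{proof}

\section{HJB equation and optimal execution}\label{s:hjb}

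Multiplying inventories and gains by $\lambda$ reduces the problem to $\lambda=1$, which
we assume in all proofs from now on. We use the log-price $z=\ln x$ and, with a slight
abuse, write $\gamma(z)$ for $\gamma(e^z)$. The discounted generator is
\[
\cL:=\tfrac12\sigma^2\partial_z^2+(\mu-\tfrac12\sigma^2)\partial_z-\delta
=\tfrac12\sigma^2(\partial_z-n)(\partial_z-m),\qquad m<0,\quad n>1 .
\]
Put
\[
g(z):=e^z-C_\sell,\qquad \phi(z):=e^{-nz}g(z),\qquad
F_\infty:=\frac{nC_\sell}{n-1},\qquad z_*:=\ln F_\infty .
\]
The function $\phi$ increases up to $z_*$ and decreases afterwards. The value of the
perpetual call, $V(z):=e^{nz}\phi(z\vee z_*)$, is positive, strictly increasing and
$C^1$. It satisfies $g\le V\le e^z$, with $\cL V=0$ below $z_*$ and $\cL V<0$ above
$z_*$. Define
\begin{gather*}
R(z,l):=\int_{z-l}^zg(r)\diff r,\qquad v_\infty(z,y):=\int_{z-y}^zV(r)\diff r,\\
\cM f(z,y):=\max_{0\le l\le y}\{R(z,l)+f(z-l,y-l)\}.
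\end{gather*}
Thus $R(z,l)$ is the net revenue from selling $l$ shares, while $F_\infty$ and $v_\infty$
are the barrier and the value found in \cite{GZ}. Note that $\cM v_\infty=v_\infty$ and
$v_\infty(z,y)\le e^z(y\wedge1)$. The HJB equation for sales is
\begin{equation}\label{e:hjb}
\cL v+\gamma G=0,\qquad v(\cdot,0)=0,\qquad\text{where } G:=\cM v-v\ge0 .
\end{equation}

\subsection{Construction and properties of the solution}

The next result is proved in the Appendix.

\begin{proposition}\label{p:exist}
For every clock there is a continuous function $v$ on $\R\times[0,\infty)$ such that
each $v(\cdot,y)$ has a locally Lipschitz derivative and satisfies \eqref{e:hjb} almost
everywhere, and
\begin{gather}
0\le v(z,y+l)-v(z,y)\le v_\infty(z-y,l)\qquad(y,l\ge0),\label{e:y}\\
mv\le v_z\le nv,\qquad v_{zz}\le(m^2\vee n^2)\,v .\label{e:z}
\end{gather}
If $\gamma$ is non-increasing, then for all $z\in\R$ and $l\ge0$,
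\begin{equation}\label{e:super}
y\longmapsto v(z+l,y+l)-v(z,y)\quad\text{is non-increasing.}
\end{equation}
\end{proposition}

Taking $y=0$ in \eqref{e:y} gives $0\le v\le v_\infty$. Although $\gamma$ is only
measurable, $\gamma G$ is continuous at every zero of $G$. Hence
\begin{equation}\label{e:point}
G(z,y)=0\quad\Longrightarrow\quad v_{zz}(z,y)\text{ exists and }\cL v(z,y)=0 .
\end{equation}

\subsection{Equivalence of the problems with and without purchases}\label{s:equiv}

The difference $\cM v-R$ is the amount by which the best sale beats immediate
liquidation. The key fact is that it cannot increase with the price, however the clock
behaves.

\begin{lemma}\label{l:key}
For every clock and every $\bar y\ge0$, the function
$z\mapsto\cM v(z,\bar y)-R(z,\bar y)$ is non-increasing.
\end{lemma}

\begin{proof}
In terms of $w=z-\bar y$, this function equals
\[
O(w):=\max_{0\le y\le\bar y}\{v(w+y,y)-R(w+y,y)\}.
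\]
It is continuous and non-negative. It vanishes for $w\ge z_*$, because then
$v_\infty(w+y,y)=R(w+y,y)$. Suppose that $O(w_1)<O(w_2)$ for some $w_1<w_2$. The maximum
of $O$ over $[w_1,\infty)$ is then positive and is attained at some $w_0>w_1$. Let $y_0$
be a maximiser in the definition of $O(w_0)$, necessarily positive, and let
$z_0:=w_0+y_0$.

Maximality over $y\le y_0$ means that $G(z_0,y_0)=0$, so \eqref{e:point} applies.
Maximality in $w$ implies that $v(\cdot,y_0)-R(\cdot,y_0)$ has a local maximum at $z_0$.
Therefore, at $(z_0,y_0)$,
\[
v_z=P,\qquad v_{zz}\le P,\qquad\text{where }P:=R_z=R_{zz}=e^{z_0}(1-e^{-y_0})>0 .
\]
But $\cL v=0$ at this point, and \eqref{e:z} gives
\[
v_{zz}=nv_z+|m|(nv-v_z)\ge nP>P ,
\]
a contradiction.
\end{proof}

\begin{proposition}\label{p:nobuy}
For every clock, all $z\in\R$ and all $y,l\ge0$,
\[
v(z+l,y+l)-(e^{z+l}-e^z)\le\cM v(z,y).
\]
\end{proposition}

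\begin{proof}
We raise the inventory first and the price second. The operator $\cM$ preserves
\eqref{e:y}, as is shown in the proof of Proposition \ref{p:exist}. Together with
$V\le e^z$, this gives
\[
\cM v(z,y+l)-\cM v(z,y)\le e^{z-y}(1-e^{-l})=(e^{z+l}-e^z)\,e^{-y-l}.
\]
By Lemma \ref{l:key},
\[
\cM v(z+l,y+l)-\cM v(z,y+l)\le(e^{z+l}-e^z)(1-e^{-y-l}).
\]
Add the two inequalities and use $v\le\cM v$.
\end{proof}

We call the maximisers $l$ in $\cM v(z,y)$ the \emph{optimal sales} at $(z,y)$. The next
theorem justifies the name and contains Theorem \ref{t:regular}.

\begin{theorem}[Verification Theorem]\label{t:ver}
For every clock, $u_0(x,y)=u(x,y)=\lambda^{-1}v(\ln x,\lambda y)$ and \eqref{e:main}
holds. The strategy that makes the smallest optimal sale at each ring is optimal.
\end{theorem}

\begin{proof}
Let $Y\in\cA(y)$, $Z:=\ln X$, and
\[
U_t:=e^{-\delta t}v(Z_t,Y_t)+\Pi_t+C_\buy\int_0^te^{-\delta s}\diff\xi^\buy_s .
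\]
At a ring, $\Delta U_s\le e^{-\delta s}G(Z_{s-},Y_{s-})$. For a sale this is the
definition of $G$, and for a purchase it is Proposition \ref{p:nobuy}. Between trades,
$Y$ is constant and $Z$ is a Brownian motion with drift, so It\^o's formula applies to
$v(\cdot,Y)$, whose derivative is locally Lipschitz. By \eqref{e:hjb},
\begin{align*}
U_t\le v(z,y)&+\sigma\int_0^te^{-\delta s}v_z(Z_s,Y_s)\diff W_s\\
&+\int_0^te^{-\delta s}G(Z_{s-},Y_{s-})\big(\mathrm{d}N^\gamma_s-\gamma(Z_s)\diff s\big).
\end{align*}
Both integrals are local martingales. Since $0\le v\le e^z$, localisation and
\eqref{e:int} yield $\E[U_t]\le v(z,y)$. Dropping the first term of $U_t$ and letting
$t\to\infty$ proves \eqref{e:main} with $v$ in place of $u$.

The smallest optimal sale is a Borel function of the state. Under the resulting strategy
the price stays in $[X^0e^{-y},X^0]$, so there are finitely many rings in bounded
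intervals and the strategy is well defined. For it the inequality above is an equality.
Since $\E[e^{-\delta t}v(Z_t,Y_t)]\le xe^{-\eta t}\to0$, its payoff is $v(z,y)$.
\end{proof}

\begin{remark}\label{r:stable}
In particular $v$ is unique. By \eqref{e:y} and \eqref{e:z}, it is locally Lipschitz
with constants that do not depend on the clock. Suppose that $\gamma_k\to\gamma$ almost
everywhere and that the $\gamma_k$ are locally uniformly bounded. Every limit point of
the solutions $v_k$ then satisfies \eqref{e:hjb}--\eqref{e:z}, so $v_k\to v$ locally
uniformly.
\end{remark}

\subsection{Optimality of a barrier for non-increasing clocks}

The \emph{waiting region} is the set $\{G=0\}$, where $0$ is an optimal sale. Fix $(z,y)$
and let $H(l):=R(z,l)+v(z-l,y-l)$. Additivity of $R$ gives
\begin{equation}\label{e:diag}
G(z-l,y-l)=\max_{[l,y]}H-H(l).
\end{equation}
Hence the smallest optimal sale is the smallest sale that reaches the waiting region. We
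need two lemmas, valid for every clock and proved in the Appendix.

\begin{lemma}\label{l:star}
If $y>0$, then $v(\cdot,y)<v_\infty(\cdot,y)$ and $G(z_*,y)>0$.
\end{lemma}

\begin{lemma}\label{l:comp}
Let $f(z,y)=\alpha(y)e^{nz}$ on $Q=(-\infty,z_1]\times[0,y_1]$, with $\alpha\ge0$
continuous. Let $E\subset(-\infty,z_1]$ be closed. Suppose that $\gamma=0$ on
$(-\infty,z_1)\setminus E$, that $\cM f=f$ on $E\times[0,y_1]$, and that
$v(z_1,\cdot)\le f(z_1,\cdot)$. Then $v\le f$ on $Q$.
\end{lemma}

\begin{theorem}\label{t:barrier}
Let $\gamma$ be non-increasing. There is a non-increasing function
$F:(0,\infty)\to[C_\sell,F_\infty)$ such that, for $y>0$, the state $(x,y)$ is in the
waiting region if and only if $x\le F(y)$. It is optimal to sell, at each ring, the
smallest $l\in[0,y]$ for which $l=y$ or $xe^{-\lambda l}\le F(y-l)$. Furthermore,
\begin{equation}\label{e:value}
u(x,y)=x^n\int_0^ye^{-\lambda n(y-s)}\,\frac{F(s)-C_\sell}{F(s)^n}\diff s
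\qquad\text{for }x\le F(y).
\end{equation}
\end{theorem}

\begin{proof}
We have $G(z,y)=\max_{l\le y}\{R(z,l)-[v(z,y)-v(z-l,y-l)]\}$, which is non-decreasing in
$y$ by \eqref{e:super}. If $z>z_*$ and $0<l\le y\wedge(z-z_*)$, then \eqref{e:super} and
Lemma \ref{l:star} give
\[
v(z,y)-v(z-l,y-l)\le v(z,l)<v_\infty(z,l)=R(z,l).
\]
Thus $G(z,y)>0$ for all $z\ge z_*$ and $y>0$.

Let $y_1>0$, and suppose that either $z_1=\ln C_\sell$ or $G(z_1,y_1)=0$. In both cases
$z_1<z_*$. We claim that $G=0$ on $Q=(-\infty,z_1]\times[0,y_1]$. Put
$\alpha(y):=e^{-nz_1}v(z_1,y)$ and $f:=\alpha(y)e^{nz}$. Then $\alpha$ is Lipschitz and
non-decreasing, and $f\le v$ on $Q$ by \eqref{e:z}. Moreover,
\begin{equation}\label{e:alpha}
\alpha'+n\alpha\ge\phi(z_1)\qquad\text{wherever $\alpha'$ exists in }(0,y_1].
\end{equation}
In the first case this holds because $\phi(z_1)=0$. In the second, $G(z_1,y)=0$ for all
$y\le y_1$, so $f(z_1,y)\ge R(z_1,l)+f(z_1-l,y-l)$, and we differentiate at $l=0$. Since
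$\phi$ increases on $(-\infty,z_1]$, \eqref{e:alpha} gives $f_z+f_y\ge g$ on $Q$ for
almost every $y$. Integrating along diagonals, we obtain $\cM f=f$ on $Q$. Lemma
\ref{l:comp} with $E=(-\infty,z_1]$ now shows that $v=f$ on $Q$, which proves the claim.

Consequently $\{G(\cdot,y)=0\}=(-\infty,b(y)]$, where $b$ is non-increasing with values
in $[\ln C_\sell,z_*)$. Set $F:=e^b$. The form of the optimal sale follows from
\eqref{e:diag} and Theorem \ref{t:ver}.

We have also shown that $v(z,y)=\alpha(y)e^{nz}$ for $z\le b(y)$, where
$\alpha(y)=C_\sell^{-n}v(\ln C_\sell,y)$. Let $\alpha$ and $b$ be differentiable at $y$,
and write $b=b(y)$. By \eqref{e:alpha}, $\alpha'(y)+n\alpha(y)\ge\phi(b)$. At
$(b+l,y+l)$ the smallest optimal sale is $l$, so
\[
v(b+l,y+l)\le R(b+l,l)+\alpha(y)e^{nb}.
\]
The left side is $\alpha(y+l)e^{n(b+l)}+O(l^2)$, because $b+l-b(y+l)=O(l)$ and $v_{zz}$
is locally bounded in $(z,y)$. Letting $l\downarrow0$ gives the opposite inequality.
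Hence $\alpha'+n\alpha=\phi(b)$ almost everywhere, and $\alpha(0)=0$ yields
\eqref{e:value}.
\end{proof}

\begin{remark}
For a constant barrier, \eqref{e:value} is the expression obtained in \cite{HMP} in the
waiting region. Suppose that $\gamma$ is non-increasing with values in
$[\gamma_-,\gamma_+]\subset(0,\infty)$, and let $F_{\gamma_\pm}$ be the explicit barriers
of \cite{HMP} for these two constant rates. The value is monotone in the clock, so
comparing \eqref{e:value} as $y\to0$ and as $y\to\infty$ gives
$F_{\gamma_-}\le F\le F_{\gamma_+}$. We do not obtain $F$ in closed form.
\end{remark}

\subsection{Failure of the barrier form for other clocks}

A state with $y>0$ is a \emph{holding state} if $0$ is its only optimal sale. For every
clock, the agent waits when $x\le C_\sell$: the case $z_1=\ln C_\sell$ of the last proof
did not use monotonicity. By Lemma \ref{l:star}, she sells at $x=F_\infty$. A holding
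state above $F_\infty$ therefore means that, at this inventory, the set of prices at
which she waits is disconnected.

\begin{theorem}\label{t:fail}
Fix any market parameters.
\begin{enumerate}[(i)]
\item If $L>F_\infty$ is close enough to $F_\infty$, then for all large $\Gamma$ the
clock $\gamma(x)=\Gamma1_{\{x\ge L\}}$ has a holding state with $x>F_\infty$.
\item For every $\bar x>0$ there is a bounded clock that has a holding state with
$x>\bar x$.
\end{enumerate}
\end{theorem}

The mechanism is as follows. When trading is possible only above the ideal price
$F_\infty$, the agent sells in blocks. The best number of blocks changes with the
inventory, and this produces convex corners in the payoff. Near such a corner it pays to
let the price diffuse, provided the next ring will come soon. The proof rests on two
further lemmas, whose proofs are in the Appendix.

\begin{lemma}\label{l:limit}
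Let $v_k$ be the solutions for arbitrary clocks $\gamma_k$. A subsequence converges
locally uniformly. Its limit $v$ satisfies $v(\cdot,0)=0$, \eqref{e:y} and, in the sense
of distributions, \eqref{e:z}. In addition:
\begin{enumerate}[(a)]
\item $\cL v=0$ on every open interval on which $\gamma_k=0$ for large $k$;
\item $\cM v(z,\cdot)=v(z,\cdot)$ if $\int_{z-h}^{z+h}\gamma_k\to\infty$ for every $h>0$;
\item if no $\gamma_k$ has a holding state with log-price above $\bar z$, then for
$z>\bar z$ the maximum in $\cM v(z,y)$ is attained at some $l\ge y\wedge(z-\bar z)$.
\end{enumerate}
\end{lemma}

Let $z_0:=z_*+d$ with $d>0$. We shall use the expansion
\begin{equation}\label{e:taylor}
e^{nz_*}\phi(z_*+h)=g(z_*)-\kappa h^2+O(h^3),\qquad\kappa:=\tfrac12(n-1)F_\infty .
\end{equation}
The value of selling in blocks, each of which starts at $z_0$, is
\begin{equation}\label{e:blocks}
a(y):=\sup\sum_ie^{-n(l_1+\dots+l_{i-1})}R(z_0,l_i),
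\end{equation}
where the supremum runs over finite sequences $l_i\ge0$ with $\sum_il_i\le y$.
Truncating a sequence shows that $0\le a(y+h)-a(y)\le e^{z_0}h$. Clearly also
\begin{equation}\label{e:a}
a(y)\ge R(z_0,l)+e^{-nl}a(y-l)\quad(0\le l\le y),\qquad a(y)\ge g(z_*)(y\wedge d).
\end{equation}

\begin{lemma}\label{l:corner}
If $d$ is small, there are $y_0>0$ and smooth functions $a_1,a_2\le a$ near $y_0$ such
that $a_1(y_0)=a_2(y_0)=a(y_0)$ and $a_1'(y_0)\ne a_2'(y_0)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t:fail}]
(i) Let $L=e^{z_0}$ with $d\le1$. Suppose that, along a sequence $\Gamma\to\infty$, there
is no holding state above $z_*$, and let $v$ be a limit as in Lemma \ref{l:limit}. By (a)
and $0\le v\le e^z$, we have $v(z,y)=e^{n(z-z_0)}v(z_0,y)$ for $z\le z_0$. By (b),
$v=\cM v$ for $z\ge z_0$. By (c), $v(z_0,s)=R(z_0,s)$ for $s\le d$.

For $|\tau|<1$ put
\[
f(\tau):=(v-R)\big(z_*+(2+\tau)d,\,3d\big)\ge0,\qquad w:=z_*+(\tau-1)d .
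\]
Then $f(\tau)=\max_{0\le s\le3d}(v-R)(w+s,s)$, where $s$ is the inventory left after the
sale. For $s\le d$, the preceding facts and \eqref{e:taylor} give
\begin{align*}
(v-R)(w+s,s)&=\int_0^se^{n(w+r)}\big[\phi(z_0-s+r)-\phi(w+r)\big]\diff r\\
&=\kappa\int_0^s\big[(d-r-\tau d)^2-(d-r)^2\big]\diff r+O(d^4),
\end{align*}
uniformly in $s$ and $\tau$. When $\tau=0$, (c) says that the maximum is attained at some
$s\le d$, so $f(0)=O(d^4)$. For $t\in(0,1)$, the choice $s=d$ gives
$f(-t)\ge\kappa(t+t^2)d^3+O(d^4)$. Therefore
\[
f(-t)+f(t)-2f(0)\ge\kappa td^3+O(d^4).
\]
On the other hand $R_{zz}\ge0$, and $v_{zz}(z,3d)\le3d(m^2\vee n^2)e^z$ by \eqref{e:z}.
The left side is thus at most $Kt^2d^3$, where $K$, like the constants in $O(d^4)$,
depends only on the market parameters. Fixing $t<\kappa/K$ gives a contradiction for all
small $d$.

(ii) Fix $d$ and $y_0$ as in Lemma \ref{l:corner}. We may assume that
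$\bar z:=\ln\bar x>z_0$. For a large $B>\bar z$, consider the clocks
\[
\gamma_\varepsilon(z):=\varepsilon^{-2}\,1_{[z_0-\varepsilon,z_0]\cup[B,\infty)}(z).
\]
Suppose that, along a sequence $\varepsilon\to0$, they have no holding state above
$\bar z$, and let $v$ be a limit of their solutions $v_\varepsilon$. Then $\cL v=0$ on
$(-\infty,z_0)\cup(z_0,B)$, and $\cM v=v$ on $\{z_0\}\cup[B,\infty)$.

We first show that $v(z_0,\cdot)=a$. Iterating
$v(z_0,y)\ge R(z_0,l)+e^{-nl}v(z_0,y-l)$ gives $v(z_0,\cdot)\ge a$. For the converse let
$f(z,y):=a(y)e^{n(z-z_0+\varepsilon)}$. If $z\in[z_0-\varepsilon,z_0]$, then by
\eqref{e:a} and the monotonicity of $a$,
\[
f(z,y)-f(z-l,y-l)\ge a(y)-e^{-nl}a(y-l)\ge R(z_0,l)\ge R(z,l),
\]
so $\cM f=f$ there. Since $n>1$, \eqref{e:a} also gives
$f(B,y)\ge e^B(y\wedge1)\ge v_\varepsilon(B,y)$ for all $y$ and $\varepsilon$, once $B$
is large. Lemma \ref{l:comp} yields $v_\varepsilon(z_0,\cdot)\le e^{n\varepsilon}a$, as
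required.

Next let $w:=z_0-y_0$ and $\Psi(z):=v(z,z-w)-\int_{z_0}^zg$ for $z\ge w$, so that
\[
\cM v(z,z-w)=\int_{z_0}^zg+\max_{[w,z]}\Psi .
\]
We claim that $\Psi\le\Psi(z_0)=a(y_0)$ on $[w,\bar z]$. On $[w,z_0]$ this holds because
$\cM v=v$ at $z_0$. For $0\le l\le\bar z-z_0$, the maximum principle on $[z_0,B]$ gives
\[
v(z_0+l,y)\le a(y)+e^B\frac{e^{nl}-e^{ml}}{e^{n(B-z_0)}-e^{m(B-z_0)}}\le a(y)+c_Bl,
\]
where $c_B\to0$ as $B\to\infty$. By \eqref{e:y}, $a(y_0+l)\le a(y_0)+lV(w)$. Hence
\[
\Psi(z_0+l)\le a(y_0)+l\,[V(w)+c_B-g(z_0)].
\]
As $V(w)<V(z_0)=g(z_0)$, the claim holds when $B$ is large.

Finally take $z_1:=B+1$ and $y_1:=z_1-w$. The claim and (c) give
$v(z_1,y_1)=\int_{z_0}^{z_1}g+a(y_0)$. For $z$ near $z_1$, selling down to $z_0$ shows
that
\[
v(z,y_1)=\cM v(z,y_1)\ge\int_{z_0}^zg+a_j(y_0+z_1-z),\qquad j=1,2 .
\]
Thus $v(\cdot,y_1)$ is touched from below at $z_1$ by two smooth functions with different
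slopes. This contradicts the upper bound on $v_{zz}$ in \eqref{e:z}.
\end{proof}

\begin{remark}
The zeros and jumps of these clocks are inessential. Approximate them, as in Remark
\ref{r:stable}, by smooth strictly positive clocks, increasing in case (i). The largest
optimal sale at the original holding state tends to zero, and by \eqref{e:diag} it leads
to a holding state of the new clock.
\end{remark}

\begin{remark}\label{r:pump}
Proposition \ref{p:nobuy} is false with $v$ in place of $\cM v$. Take
$\gamma=\Gamma1_{[\zeta,\infty)}$ in log-price and fix $y,l>0$. At $(\zeta-l,y)$, waiting
is worth at most $e^{\zeta-nl}(1-e^{-y})$. By Lemma \ref{l:limit}(b), as
$\Gamma\to\infty$ buying $l$ shares is worth at least
\[
e^{\zeta-l}(1-e^{-y})-C_\sell(y+l)-C_\buy l-o(1),
\]
which is more when $\zeta$ is large. The same holds after a small constant is added to
$\gamma$. So a purchase can beat waiting, but some sale is then at least as good as the
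purchase.
\end{remark}

\renewcommand\thesection{A}
\setcounter{equation}{0}
\section*{Appendix. Proofs of the technical results}

\begin{proof}[Proof of necessity in Theorem \ref{t:calendar}]
Take $\lambda=1$, use log-prices, and fix $k=C_\buy/C_\sell$. If $\gamma$ is not
non-increasing, there are $\zeta_0<\zeta_3$ with $\gamma(\zeta_0)<\gamma(\zeta_3)$. Let
$\zeta_2$ be the first maximiser of $\gamma$ on $[\zeta_0,\zeta_3]$. Choose
$\zeta_1\in(\zeta_0,\zeta_2)$ so that $y:=\zeta_1-\zeta_0$ and $l:=\zeta_2-\zeta_1$
satisfy $kl<y/4$, and choose $\gamma_1$ with
\[
\max_{[\zeta_0,\zeta_1]}\gamma<\gamma_1<\gamma_2:=\gamma(\zeta_2).
\]
Let $\delta=1$. Choose successively $\Lambda>0$, $T>1$ and $\mu\in(0,1)$ so that, with
$c:=e^{-y-\Lambda\gamma_1}$,
\[
e^{l-\Lambda\gamma_2}<cy/4,\qquad e^{-T}(y+l)<y/4,\qquad e^l(1-e^{-\eta T})<cy/4 .
\]
Finally set $x:=e^{\zeta_1-\mu T}$, $C_\sell:=cx$, $\sigma:=\varepsilon$ and
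\[
\Theta:=\varepsilon^{-2}1_{[0,\varepsilon]}+\Lambda\varepsilon^{-1}1_{[T,T+\varepsilon]} .
\]
As $\varepsilon\to0$, $\sup_{t\le T+1}|X^0_t-xe^{\mu t}|\to0$ in $L^2$.

Consider the strategy that buys $l$ shares at the first ring of the first window and
sells everything at the first ring of the second. Its payoff converges to
\begin{align*}
&-x(e^l-1)-C_\buy l+(1-e^{-\Lambda\gamma_2})
\big[e^{-\eta T}x(e^l-e^{-y})-e^{-T}C_\sell(y+l)\big]\\
&\qquad\ge x(1-e^{-y})-C_\buy l-xe^{l-\Lambda\gamma_2}-xe^l(1-e^{-\eta T})
-e^{-T}C_\sell(y+l).
\end{align*}
Each of the last four terms is smaller than $C_\sell y/4$ in absolute value, so the limit
exceeds $x(1-e^{-y})-C_\sell y$.

Now take any strategy in $\cA^\sell(y)$, and let $s$ be the amount it sells in the first
window. Up to errors that vanish in $L^1$ uniformly over strategies, it gains at most
$x(1-e^{-s})-C_\sell s$ in that window and at most $x(e^{-s}-e^{-y})$ in the second.
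Outside an event of vanishing probability that depends only on $X^0$, the log-price during
the second window is so close to $[\zeta_0,\zeta_1]$ that $\gamma\le\gamma_1$. No trade
is then possible unless $N$ has a point in
$[T,T+\varepsilon]\times(0,\Lambda\gamma_1/\varepsilon]$. This rectangle is empty with
probability $e^{-\Lambda\gamma_1}$, independently of $s$. The payoff is therefore at most
\[
x(1-e^{-y})-\E\big[C_\sell s+e^{-\Lambda\gamma_1}x(e^{-s}-e^{-y})\big]+o(1)
\le x(1-e^{-y})-C_\sell y+o(1),
\]
because $e^{-s}-e^{-y}\ge e^{-y}(y-s)$. Hence $u(x,y)<u_0(x,y)$ for small $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:exist}]
We use uniformisation and propagate inequalities through value iteration, a method from
the control of queues \cite{Li,WS}. Suppose first that $\gamma\le\Gamma$. The resolvent
$\mathcal R:=(\Gamma-\cL)^{-1}$ is convolution in $z$ with a positive continuous kernel.
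It satisfies $\mathcal Re^z=e^z/(\Gamma+\eta)$ and $\Gamma\mathcal RV\le V$. Let
$\mathcal K$ be the set of continuous functions that vanish at $y=0$ and satisfy
\eqref{e:y}. It is complete for the norm $\sup e^{-z}|f|$. Define
\[
\mathcal Tf:=\mathcal R\big[\gamma\,\cM f+(\Gamma-\gamma)f\big].
\]

\emph{Existence.} Let $f\in\mathcal K$. Clearly $\cM f$ is continuous, vanishes at $y=0$
and is non-decreasing in $y$. Consider a sale $s$ at $(z,y+l)$. If $s\le y$, then
\[
R(z,s)+f(z-s,y+l-s)\le R(z,s)+f(z-s,y-s)+v_\infty(z-y,l).
\]
If $s>y$, then $f\le v_\infty=\cM v_\infty$ bounds the left side by
$R(z,y)+v_\infty(z-y,l)$. In both cases it is at most $\cM f(z,y)+v_\infty(z-y,l)$, so
$\cM f\in\mathcal K$. Since $\gamma$ does not depend on $y$, and $v_\infty(\cdot-y,l)$ is
an integral of translates of $V$, it follows that $\mathcal Tf\in\mathcal K$. The map
$\cM$ is non-expansive, so $\mathcal T$ is a contraction with constant
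$\Gamma/(\Gamma+\eta)$. Its fixed point $v$ solves \eqref{e:hjb} in the sense of
distributions. As $\gamma G$ is locally bounded, $v_z$ is locally Lipschitz in $z$.

\emph{Proof of \eqref{e:z}.} Since $\cL v\le0$, both $e^{-mz}(v_z-nv)$ and
$e^{-nz}(v_z-mv)$ are non-increasing in $z$. If the first were positive at some point,
then $v_z$ would exceed a positive constant everywhere to the left of that point. If the
second were negative at some point, then $v_z$ would lie below a negative constant
everywhere to its right. Both contradict $v\ge0$. The bound on $v_{zz}$ follows from
$v_{zz}\le(n+m)v_z-nmv$.

\emph{Proof of \eqref{e:super}.} A function $f$ satisfies \eqref{e:super} exactly when
$\hat f(z,w):=f(z,z-w)$ is supermodular on the lattice $\{w\le z\}$. We have
\[
\cM f(z,z-w)=\max_{w\le\zeta\le z}\Big\{\hat f(\zeta,w)+\int_\zeta^zg\Big\}.
\]
For such $f$ the maximand is supermodular on the lattice $\{w\le\zeta\le z\}$. Maximising
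over $\zeta$ preserves supermodularity \cite{T}: take maximisers at two points $(z,w)$,
and use their maximum at the join and their minimum at the meet. Hence $\cM f$ satisfies
\eqref{e:super}. Also
\[
(\cM f-f)(z,y)=\max_{s\le y}\{R(z,s)-[f(z,y)-f(z-s,y-s)]\}
\]
is non-decreasing in $y$. Write $\Delta_lf(z,y):=f(z+l,y+l)-f(z,y)$. Then
\begin{align*}
\Delta_l\big[\gamma\cM f+(\Gamma-\gamma)f\big]
={}&\gamma(z+l)\,\Delta_l\cM f+(\Gamma-\gamma(z+l))\,\Delta_lf\\
&-(\gamma(z)-\gamma(z+l))\,(\cM f-f).
\end{align*}
If $\gamma$ is non-increasing, all three terms are non-increasing in $y$. Convolution in
$z$ keeps this property. So $\mathcal T$ preserves \eqref{e:super}, and
$v=\lim_j\mathcal T^j0$ satisfies it.

\emph{Unbounded clocks.} By \eqref{e:y} and \eqref{e:z}, the solutions for
$\gamma\wedge k$ have a locally uniformly convergent subsequence. The equation, in the
sense of distributions, and all the inequalities pass to the limit.
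\end{proof}

\begin{proof}[Proof of Lemma \ref{l:star}]
Let $D:=(v_\infty-v)(\cdot,y)\ge0$. Since $\cM v\le v_\infty$, we have $G\le D$, and so
$\cL D=\cL v_\infty+\gamma G\le\gamma D$. If $D(\zeta)=0$, then $D'(\zeta)=0$, and
variation of constants gives
\[
0\le D(z)\le\frac{2}{\sigma^2(n-m)}\int_\zeta^z
\big(e^{n(z-r)}-e^{m(z-r)}\big)\gamma(r)D(r)\diff r,\qquad z\ge\zeta .
\]
By Gronwall's lemma, $D=G=0$ on $[\zeta,\infty)$. This is impossible, because
$\cL v_\infty(z,y)<0$ for large $z$. Thus $D>0$.

By \eqref{e:y} and \eqref{e:z}, $v(z_*-l,y-l)\ge e^{-nl}v(z_*,y)-v_\infty(z_*-y,l)$.
Hence, as $l\downarrow0$,
\[
G(z_*,y)\ge l\,[g(z_*)-V(z_*-y)-nv(z_*,y)]+o(l).
\]
Since $g(z_*)-V(z_*-y)=nv_\infty(z_*,y)$, the bracket equals $nD(z_*)>0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:comp}]
Suppose that $h:=\sup_Q(v-f)>0$. Since $v\le e^z$, the supremum is attained at some
$(z,y)$, and $z<z_1$. If $z\in E$, then $\cM v\le\cM f+h=v$ at this point, so
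\eqref{e:point} applies. If $z\notin E$, then $\gamma$ vanishes near $z$. In either case
$v(\cdot,y)$ is twice differentiable at $z$ and $\cL(v-f)(z,y)=0$. But at an interior
maximum $\cL(v-f)\le-\delta h<0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:limit}]
Compactness follows from \eqref{e:y} and \eqref{e:z}. These inequalities and the equation
in (a) pass to the limit. By \eqref{e:z}, the integrals
\[
\int_{z-h}^{z+h}\gamma_k\,(\cM v_k-v_k)=-\int_{z-h}^{z+h}\cL v_k
\]
are bounded in $k$. Since $\cM v_k-v_k$ converges locally uniformly to the continuous
function $\cM v-v$, this proves (b). By \eqref{e:diag}, the largest optimal sale for
$v_k$ either exhausts the inventory or leads to a holding state. Under the hypothesis of
(c) it is therefore at least $y\wedge(z-\bar z)$. Any limit point of these sales is a
maximiser for $v$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:corner}]
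Let $y=\theta d$ with $\theta\in[3,4]$, and let $d$ be so small that $g(z_0-4d)>0$. We
may then require $\sum_il_i=y$ in \eqref{e:blocks}. With $s_i:=l_1+\dots+l_i$, the payoff
of a sequence is
\[
e^{nz_0}\sum_i\int_0^{l_i}e^{-n(s_{i-1}+r)}\phi(z_0-r)\diff r .
\]
Since $\phi(z_0-r)$ increases for $r\in[0,d]$, merging two adjacent blocks of total size
at most $d$ does not lower the payoff. Seven blocks therefore suffice. Write $l_i=yp_i$,
with $p$ in the unit simplex of $\R^7$, and write the payoff as
\[
e^{nz_0}\phi(z_*)\,\frac{1-e^{-ny}}{n}-\kappa d^3\,\Phi_d(\theta,p).
\]
By \eqref{e:taylor}, $\Phi_d$ and $\partial_\theta\Phi_d$ converge uniformly, as $d\to0$,
to $\Phi_0$ and $\partial_\theta\Phi_0$, where
\[
\Phi_0(\theta,p):=\sum_i\rho(\theta p_i),\qquad\rho(q):=\int_0^q(1-r)^2\diff r .
\]

We determine the minimisers of $\Phi_0(\theta,\cdot)$. From
\[
\rho(q)+\rho(q')=\rho(q+q')+qq'(2-q-q')
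\]
we see that, at a minimiser, any two positive entries $q,q'$ of $\theta p$ have sum at
least $2$, and are equal if their sum exceeds $2$. Suppose that $q<q'$. Then $q+q'=2$,
and as $\theta>2$ there is a third positive entry $q''\ge2-q>1$. Replacing $(q,q')$ by
$(1,1)$ gives another minimiser, with unequal entries $1$ and $q''$ whose sum exceeds
$2$. This is impossible, so all positive entries are equal. If there are $j$ of them,
\[
\Phi_0=\theta\Big[\frac14+\frac13\Big(\frac\theta j-\frac32\Big)^2\Big].
\]
Let $P_j$ be the finite set of such $p$. The set of minimisers is $P_2$ for
$\theta<18/5$, $P_3$ for $\theta>18/5$, and $P_2\cup P_3$ at $\theta=18/5$.

Fix disjoint closed neighbourhoods of $P_2$ and $P_3$. For small $d$, every minimiser of
$\Phi_d(\theta,\cdot)$ with $\theta\in[3,4]$ lies in one of them. The two sets of $\theta$
for which the first, respectively the second, neighbourhood contains a minimiser are
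closed and cover $[3,4]$. They contain $3$ and $4$ respectively, so they have a common
point $\theta_d$. As $d\to0$, we have $\theta_d\to18/5$, and the two minimisers at
$\theta_d$ approach $P_2$ and $P_3$. The corresponding values of $\partial_\theta\Phi_d$
tend to $(1-9/5)^2$ and $(1-6/5)^2$, which differ. Take $y_0:=\theta_dd$, and let
$a_1(y)$ and $a_2(y)$ be the payoffs obtained by splitting $y$ in these two fixed
proportions.
\end{proof}

\end{document}
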